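# How Much Noise Can a Hidden Opponent Fake? Pure-Strategy Maximin Regret at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who sees only her own rewards in a zero-sum game experiences the opponent's randomization as noise. External regret and Nash-value regret therefore grow as $\sqrt T$ in the worst case, even when payoffs are observed exactly. We show that the pure-strategy maximin regret (PSMR) of Ito, Luo, Maiti, Tsuchiya and Wu behaves differently, and we determine its minimax rate at every noise level. For bilinear games with $m$ actions in $\mathbb R^d$ and noise variance at most $\sigma^2$, the rate is
$$\min\big\{\sqrt{dT},\ \ \sigma d\sqrt T+d^{3/2},\ \ \sigma\sqrt{dT}+\sqrt{dm}\big\}$$
up to factors polylogarithmic in $m$ and $T$. In particular, exact payoffs allow $O(d^{3/2}\log m\log T)$ PSMR in every game, with no dependence on gaps or on the opponent's action set. We prove an $\Omega(d^{3/2}\log T)$ lower bound for this case with $m=O(d^3)$. Our algorithm penalizes actions whose rewards fluctuate, and explores through a simultaneous Forster scaling of linear and quadratic features.

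**Keywords:** Learning in Games; Bilinear Games; Bandit Feedback; Variance-Dependent Bounds; Minimax Regret

## 1 Introduction

Learning an unknown zero-sum game against an arbitrary opponent is an adversarial bandit problem, for which $\sqrt T$ external regret is the best general guarantee. To obtain faster rates, Ito et al. (2026) compare the learner with the largest payoff $v^*$ that a single action guarantees. They call the resulting measure pure-strategy maximin regret (PSMR). In their *uninformed* model, where the opponent's actions are hidden, they prove logarithmic or constant bounds under gap conditions. They also show that $\Omega(\sqrt T)$ is unavoidable without such conditions.

Their lower bound uses reward noise of constant variance. In many games, however, the two actions determine the payoff exactly or almost exactly. This may seem useless to an uninformed learner, because the opponent can supply the missing noise by mixing. For external and Nash-value regret, he can indeed do so (Proposition 8).

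PSMR has a feature that the other two measures lack: its benchmark action earns at least $v^*$ *in every round*. The opponent can make the payoff of this action fluctuate only by raising it above the benchmark. We therefore ask: **How much noise can a hidden opponent fake, and what is the optimal PSMR at a given level of true noise?**

The answer has two parts. If the true noise is zero, faked noise costs the learner at most about $d^{3/2}$ in total. If the true noise has standard deviation $\sigma$ and the action set is large, the opponent can make it as harmful as noise of standard deviation $\min\{1,\sigma\sqrt d\}$. Both statements are tight up to logarithmic factors.

**Contributions and Organization.** Write $L=\log m\log T$.

- Section 2 sets up the model with a variance parameter.
- Section 3 gives an algorithm whose three variants have PSMR $O(\sigma d\sqrt{TL}+d^{3/2}L)$, $O(\sigma\sqrt{dTL}+\sqrt{dm}\,L)$ and $O(\sqrt{dTL})$ against adaptive adversaries (Theorem 4).
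- Section 4 shows that the minimum of these bounds is optimal up to logarithmic factors, even against i.i.d. adversaries (Theorem 6). For exact payoffs, the factors $d^{3/2}$ and $\log T$ are needed simultaneously (Theorem 7).

### 1.1 Related Work

**Learning in Games.** Nash-value regret with *observed* opponent actions was studied by O'Donoghue et al. (2021) and Maiti et al. (2025). Zhang (2026) recently obtained a game-dependent $O(\log^2T)$ bound for all matrix games in that model. Appel and Kosoy (2025) study maximin regret for general multivalued models. They use bettors to test hypotheses, as our weights do, and obtain $\tilde O(\sqrt T)$ rates in their applications.

The closest work is Ito et al. (2026). Its gap-free bounds in the uninformed model are inherited from external regret, which is $O(\sqrt{dT\log m})$ for linear bandits (Bubeck et al., 2012). We know of no earlier result on how PSMR depends on the noise level.

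**Variance-Dependent Bandits.** Variance-dependent bounds are available when the mean reward function is fixed (e.g., Jia et al., 2024). Lumbreras and Tomamichel (2024) obtain polylogarithmic regret for stochastic linear bandits on the sphere when the noise vanishes near the optimal action. Our reward function instead changes adversarially. Second-order bounds for adversarial linear bandits (Ito et al., 2020) allow such changes, but are of order $\sqrt T$ against a mixing opponent. A full-information relative of our noiseless problem is the low-regret cutting-plane problem of Gollapudi et al. (2021).

**Techniques.** Second-order corrections to multiplicative weights appear in Cesa-Bianchi et al. (2007), and treating quadratic rewards as linear in lifted features is standard (Lattimore, 2024). Lemma 1 extends the scaling of Barthe (1998) and Forster (2002) to two feature maps at once. It borrows the passage to a dense subset from Hopkins et al. (2020) and Diakonikolas et al. (2021). Our search for $v^*$ follows the idea of binary search with backtracking (Feige et al., 1994).

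## 2 Preliminary

**Notations.** We write $g_+=\max\{g,0\}$ and $g_-=\max\{-g,0\}$. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide absolute constants, which we have not optimized.

**Problem Statement.** The learner knows her action set $\mathcal X\subset\mathbb R^d$, which has $m\ge2$ elements. The adversary has a finite action set $\mathcal Y$ of any size and dimension. The utility is $u(x,y)=\langle x,Ay\rangle\in[-1,1]$ for an unknown matrix $A$.

There are $T\ge2$ rounds. In round $t$ the players choose $x^t$ and $y^t$, independently given the history. The adversary may know $A$, the learner's algorithm and the entire history.

**Feedback Model.** The learner observes only a reward $r_t\in[-1,1]$. Conditionally on the history and on $(x^t,y^t)$, this reward has mean $u(x^t,y^t)$ and variance at most $\sigma^2$. The bound $\sigma\in[0,1]$ is known. The case $\sigma=1$ is the uninformed model of Ito et al. (2026), and $\sigma=0$ means exact payoffs.

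**Goal.** Let $v^*=\max_x\min_yu(x,y)$, and let $x^*$ attain the maximum. The learner minimizes
$$\mathrm{PSMR}_T=\mathbb E\sum_{t=1}^T\big(v^*-u(x^t,y^t)\big)=\mathbb E\sum_{t=1}^T(v^*-r_t).$$
Replacing $v^*$ by the mixed-strategy value of the game gives the Nash-value regret $\mathrm{NR}_T$. It lies between $\mathrm{PSMR}_T$ and the external regret.

## 3 Uninformed Learning at Every Noise Level

Our algorithm has two layers. The inner layer secures any given target slightly below $v^*$. The outer layer searches for the best target.

### 3.1 Securing a Target

Suppose $w\le v^*$. In every round, the function $f=u(\cdot,y^t)-w$ satisfies $f(x^*)\in[0,2]$. Hence
$$f(x^*)-cf(x^*)^2\ge0\qquad\text{for }0\le c\le1/2.$$
We score actions by estimates of $f-cf^2$. The expected score of $x^*$ stays nonnegative, while the quadratic term cancels the estimation variance created by the opponent.

This cancellation requires estimators whose size is controlled by the observed reward. Forced exploration at a constant rate would cost linear regret, so we use the following design instead. Its proof is in Appendix B.

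**Lemma 1.** *Let $F_1,F_2\subseteq\mathbb R^{\mathcal X}$ be linear spaces containing the constants, with dimensions $d_1,d_2$. Let $q$ be a distribution on $\mathcal X$ with full support. There are a distribution $p$ on $\mathcal X$ and matrices $K_1,K_2\in\mathbb R^{\mathcal X\times\mathcal X}$ such that, for $i=1,2$,*
$$\sum_{x'}p_{x'}K_i(x,x')f(x')=\frac{p_x}{q_x}f(x)\qquad\text{for all }f\in F_i,\ x\in\mathcal X,\tag{1}$$
$$\max_x|K_i(x,x')|\le3d_i,\qquad\sum_xq_xK_i(x,x')^2\le3d_i\qquad\text{for all }x'\in\mathcal X.\tag{2}$$
*If $F_2=\mathbb R^{\mathcal X}$, then also $\sum_xq_x|K_2(x,x')|\le1$ for all $x'$.*

The estimator in (1) is biased by the factor $p_x/q_x$, which may be large or zero. This is harmless for PSMR, since only the sign of the expected score of $x^*$ matters.

From now on, $F_1$ is the space of affine functions on $\mathcal X$, so $d_1\le d+1$. The algorithm has three variants, each specified by a space $F_2\supseteq F_1$ and a number $\tau$.

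| Variant | $F_2$ | $\tau$ |
|---|---|---|
| quadratic | polynomials of degree at most two on $\mathcal X$ | $4\sigma^2\sqrt{3d_2}$ |
| tabular | $\mathbb R^{\mathcal X}$ | $4\sigma^2$ |
| linear | $F_1$, with $K_2$ replaced by $0$ | $1$ |

Given a learning rate $0<\eta\le1/(200\sqrt{d_1d_2})$, set
$$c=100\eta d_1,\qquad\kappa=c\tau,\qquad B=\big\lceil\eta^{-1}\log(10^{16}m)\big\rceil.$$

**Algorithm 1: Secure$(z,n)$**

*Input:* a target $z\in\mathbb R$ and a length $n$.

1. Let $w$ be the point of $[-1,1]$ nearest to $z+\kappa$. Set $W_x=1$ for all $x$.
2. Repeat for $n$ rounds:
   - Set $q_x\propto W_x$ and obtain $p,K_1,K_2$ from Lemma 1.
   - Play $x^t\sim p$, observe $r_t$, and let $s=r_t-w$.
   - For every $x$, update $W_x\leftarrow W_x/(1-h_x)$, where
   $$h_x=\eta\big(K_1(x,x^t)\,s-cK_2(x,x^t)\,s^2+c\sigma^2|K_2(x,x^t)|\big).$$
   - If the sum of $z-r_t$ over the rounds of this call exceeds $B$, return **fail**.
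3. Return **pass**.

The restriction on $\eta$ gives $c^2d_2\le d_1/4$ and $c\le1/2$. Since $|s|\le2$, (2) gives $|h_x|\le\eta(6d_1+15cd_2)\le1/4$. Thus the weights stay positive.

**Lemma 2.** *If $z\le v^*-\kappa$, then Secure$(z,n)$ fails with probability at most $10^{-7}$, conditionally on any history preceding the call.*

**Proof.** We exhibit two supermartingales. Consider first the quadratic and tabular variants, and set $\rho=\sqrt{3d_2}$ and $\rho=1$ respectively. Then $\tau=4\rho\sigma^2$. By Lemma 1 and Cauchy–Schwarz, $\sum_xq_x|K_2(x,x')|\le\rho$ for all $x'$.

Fix a round, and let $\mathbb E_t$ condition on the history and on $y^t$. Put $f=u(\cdot,y^t)-w$, so that $f\in F_1$ and $f^2\in F_2$. Let $\nu(x')\in[0,\sigma^2]$ be the conditional variance of $r_t$ when $x^t=x'$. By (1),
$$\mathbb E_th_x=\eta\frac{p_x}{q_x}\big(f(x)-cf(x)^2\big)+\eta c\sum_{x'}p_{x'}\big(\sigma^2|K_2(x,x')|-\nu(x')K_2(x,x')\big).\tag{3}$$
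The assumption on $z$ implies $z+\kappa\le w\le v^*$. Both terms of (3) are therefore nonnegative at $x^*$. Each round multiplies $1/W_{x^*}$ by $1-h_{x^*}$, so $1/W_{x^*}$ is a supermartingale.

Next, average (3) over $x\sim q$. Using $\sum_xp_xf(x)=\mathbb E_ts$ and $\sum_xp_xf(x)^2\ge\mathbb E_ts^2-\sigma^2$, we get
$$\mathbb E_t\Big[\sum_xq_xh_x-\eta s\Big]\le-\eta c\,\mathbb E_ts^2+\eta c\sigma^2(1+2\rho).\tag{4}$$
We have $1/(1-h)\le e^{h+h^2}$ for $|h|\le1/4$, and $e^y\le1+y+y^2$ for $y\le1$. These give
$$\frac{e^{-\eta s}}{1-h_x}\le1+h_x-\eta s+5h_x^2+2\eta^2s^2.\tag{5}$$
By (2), $s^4\le4s^2$ and $c^2d_2\le d_1/4$,
$$5\sum_xq_xh_x^2+2\eta^2s^2\le45\eta^2\big(d_1s^2+c^2d_2(s^4+\sigma^4)\big)+2\eta^2s^2\le\eta c\,(s^2+\sigma^2).\tag{6}$$
When we combine (4)–(6), the terms in $s^2$ cancel:
$$\mathbb E_t\sum_xq_x\frac{e^{-\eta s}}{1-h_x}\le1+\eta c\sigma^2(2+2\rho)\le e^{\eta\kappa}.\tag{7}$$

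In the linear variant, $\mathbb E_th_x=\eta(p_x/q_x)f(x)$, so $1/W_{x^*}$ is again a supermartingale. The left side of (4) is zero, and the left side of (6) is at most $4\eta^2(15d_1+2)\le\eta\kappa$. Hence the left side of (7) is again at most $e^{\eta\kappa}$.

In all variants, it follows that
$$Z=\frac1m\Big(\sum_xW_x\Big)\exp\Big(\eta\sum_t(w-\kappa-r_t)\Big)$$
is a supermartingale, where $t$ ranges over the rounds of the call so far. Both supermartingales are positive and start at $1$. By Ville's inequality, both stay below $10^8$ except with probability $2\cdot10^{-8}$. On that event, at all times,
$$\sum_t(z-r_t)\le\sum_t(w-\kappa-r_t)\le\frac1\eta\log\frac{mZ}{W_{x^*}}\le B.\qquad\blacksquare$$

### 3.2 Results and Analysis for Level-Search

Ordinary binary search cannot find $v^*$, because the adversary may let a target above $v^*$ pass. Doing so gives the learner a surplus, however, and this surplus pays for backtracking.

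**Algorithm 2: Level-Search**

Set $b=258B$, $z=0$ and $\delta=1$. Repeat the following phase until the game ends.

1. For $j=64,63,\dots,-64$, call Secure$(z+j\delta,\ b/\delta)$, stopping at the first call that passes.
2. If a call with $j<64$ passed, set $(z,\delta)\leftarrow(z+j\delta,\ \delta/2)$. Otherwise set $\delta\leftarrow2\delta$.

**Lemma 3.** *All call lengths in Level-Search are integers, and $\mathrm{PSMR}_T\le\kappa T+b\,(11\log_2T+7)$.*

The proof is a potential argument, given in Appendix C. Tuning $\eta$ yields our main upper bound.

**Theorem 4.** *Let $L=\log m\log T$ and*
$$\eta=\min\Big\{\frac1{200\sqrt{d_1d_2}},\ \sqrt{\frac{L}{d_1\tau T}}\Big\},$$
*where the second term is $+\infty$ if $\tau=0$. In every bilinear game and against every adaptive adversary, Level-Search satisfies:*

- *$\mathrm{PSMR}_T=O(\sigma d\sqrt{TL}+d^{3/2}L)$ in the quadratic variant;*
- *$\mathrm{PSMR}_T=O(\sigma\sqrt{dTL}+\sqrt{dm}\,L)$ in the tabular variant;*
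- *$\mathrm{PSMR}_T=O(\sqrt{dTL})$ in the linear variant.*

*For $\sigma=0$, the quadratic variant does not need to know $T$ and has $\mathrm{PSMR}_T=O(d^{3/2}\log m\log T)$.*

**Proof.** By Lemma 3,
$$\mathrm{PSMR}_T=O\big(\eta d_1\tau T+L/\eta\big)=O\big(\sqrt{d_1\tau TL}+\sqrt{d_1d_2}\,L\big).$$
Substitute $d_2\le\binom{d+2}2$, $d_2=m$ and $d_2=d_1$ respectively. In the linear variant we also use $\mathrm{PSMR}_T\le2T$ and $\min\{T,dL\}\le\sqrt{dTL}$. $\blacksquare$

Since $d,m,\sigma,T$ are known, the learner can choose the best variant. We compare the result with two baselines.

- The logarithmic bound of Ito et al. (2026) for uninformed bilinear games is $O\big(dL/(\Delta^{\rm r}_{\min}\Delta^{\rm c}_{\min})+m\log m\big)$. It requires a strict pure equilibrium with row and column gaps $\Delta^{\rm r}_{\min}$ and $\Delta^{\rm c}_{\min}$, and it tolerates $\sigma=1$. For exact payoffs, Theorem 4 needs no equilibrium assumption, no gaps, and no term polynomial in $m$.
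- Without an opponent ($|\mathcal Y|=1$), exact payoffs are learned in $d$ rounds. Under $\sigma$-subgaussian noise, phased elimination has leading term $\tilde O(\sigma\sqrt{dT})$ (Lattimore and Szepesvári, 2020, Chapter 22). Both terms of our quadratic bound are larger by a factor of about $\sqrt d$.

**Remark 5.** Two extensions follow directly.

(a) Suppose the conditional variance of $r_t$ does not depend on $x^t$. In the quadratic variant, replace $|K_2|$ by $K_2$. By (1), the second term of (3) becomes $\eta c(p_x/q_x)(\sigma^2-\nu)$. The proof then holds with $\rho=1$ and $\tau=4\sigma^2$, and gives $O(\sigma\sqrt{dTL}+d^{3/2}L)$.

(b) A compact set $\mathcal X$ has a $(1/T)$-net of size at most $(3T)^d$ in the norm with unit ball $\mathrm{conv}(\pm\mathcal X)$. Restricting to this net lowers $v^*$ by at most $1/T$. If $\mathcal X$ is convex, then $v^*$ is the mixed-strategy value. Exact payoffs therefore give $\mathrm{NR}_T=O(d^{5/2}\log^2T)$ in every bilinear game with a compact convex action set.

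## 4 Lower Bounds

### 4.1 All Noise Levels

**Theorem 6.** *Let $m,T\ge d$ and $\sigma\in[0,1]$, and suppose that $k=(d-1)/(4\log m)\ge4$. There is a set of $m$ actions in $\mathbb R^d$ on which every learner suffers, for some game, some noise of variance at most $\sigma^2$ and some i.i.d. adversary,*
$$\mathrm{PSMR}_T=\Omega\Big(\min\big\{\sqrt{kT},\ \ \sigma k\sqrt T+k^{3/2},\ \ \sigma\sqrt{kT}+\sqrt{km}\big\}\Big).$$

Theorems 4 and 6 match within a factor $O(\log^{5/2}m\,\log T)$.

The proof is in Appendix D. Its idea is to take nearly orthogonal actions and let the adversary randomize over columns that vanish at $x^*$. Other actions then have rewards of some variance $a$. An action with correlation $\gamma$ to $x^*$ has a variance deficit of about $a\gamma^2\le a/k$, which leaks information about $x^*$. Reading this signal takes about $k^2/a$ rounds, and true noise of variance $a/k$ can erase it.

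### 4.2 Exact Payoffs

Theorem 6 assumes only bounded payoffs. For $\sigma=0$, a different construction gives a sharper bound, which also holds under the Euclidean normalization used by Ito et al. (2026).

**Theorem 7.** *Let $n=\lfloor(d-2)/3\rfloor\ge2$, $n^8\le T\le e^n$ and $\sigma=0$. There is a set of $n^3+1$ actions in $\mathbb R^d$ on which every learner suffers $\mathrm{PSMR}_T=\Omega(d^{3/2}\log T)$ for some game and some i.i.d. adversary. The games satisfy $\|x\|_2,\|y\|_2,\|A\|_2\le1$.*

The proof is in Appendix E. On these instances, Theorem 4 is optimal within a factor $O(\log d)$.

Some upper limit on $T$ is necessary. With exact payoffs, let $U_x$ be the smallest reward seen from $x$, initially $1$, and always play a maximizer of $U_x$. Since $U_{x^*}\ge v^*$, the deficit $v^*-r_t$ is at most the decrease of $U_{x^t}$ in that round. This rule has PSMR at most $2m$ for all $T$.

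Finally, the benefit of exact payoffs depends on the benchmark being a pure strategy.

**Proposition 8.** *For $\sigma=0$, every uninformed learner has $\mathrm{NR}_T\ge\sqrt T/8$ in one of two fixed $4\times8$ normal-form games.*

**Proof.** The columns of the first game are all $\theta\in\{\pm1\}^4$ with $\theta_1=-\theta_2$. Mixing rows 1 and 2 evenly guarantees $0$. The adversary draws i.i.d. columns in which $\theta_1$ has mean $0$, while $\theta_3$ and $\theta_4$ have mean $-\epsilon$, where $\epsilon=1/(2\sqrt T)$. The second game exchanges rows $\{1,2\}$ with rows $\{3,4\}$.

The divergence between the two games is at most $2\epsilon^2$ per round. By Pinsker's inequality, the two laws of the learner's history are within total variation distance $1/2$. The two regrets therefore sum to at least $\epsilon T/2=\sqrt T/4$. $\blacksquare$

## 5 Conclusion and Future Research

We determined the minimax PSMR of uninformed bilinear games as a function of the dimension, the number of actions, the horizon and the noise level, up to logarithmic factors. With exact payoffs, it grows at most logarithmically in the horizon, uniformly over games.

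Three questions remain. First, our logarithmic factors become polynomial in $d$ when $m$ is exponential, so the right power of $d$ is open for sets such as the hypercube. Second, our algorithm needs a bound on $\sigma$ and has no external regret guarantee. Third, it keeps one weight per action, and an efficient version for implicitly given action sets would be valuable.

## Appendix A. Technical Lemmas

In our lower bounds, the columns and the noise are i.i.d., so the learner faces a stochastic bandit. Let $P,P'$ be the laws of her history under reward laws $(Q_x)$ and $(Q'_x)$, and let $N_x$ count the plays of $x$. We use the following standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15):
$$\mathrm{KL}(P\|P')=\sum_x\mathbb E_P[N_x]\,\mathrm{KL}(Q_x\|Q'_x),\qquad\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}.$$
By data processing, every event $E$ also satisfies
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2.\tag{8}$$

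**Lemma 9.** *Let $Q,Q'$ be distributions on $\{-1,0,1\}$ whose masses at $+1$ and at $-1$ each differ by at most $\zeta$. If every mass of $Q'$ is at least $\alpha$, then $\mathrm{KL}(Q\|Q')\le6\zeta^2/\alpha$.*

**Proof.** The masses at $0$ differ by at most $2\zeta$, and $\mathrm{KL}(Q\|Q')\le\sum_r(Q(r)-Q'(r))^2/Q'(r)$. $\blacksquare$

## Appendix B. Proof of Lemma 1

For $S\subseteq\mathcal X$, define $R(S)=\sum_{i=1}^2\dim(F_i|_S)/d_i$. Choose a nonempty $S$ minimizing $R(S)/q(S)$, and call the minimum $\lambda$. Since $R(\mathcal X)=2$, we have $\lambda\le2$.

Fix a basis of $F_i|_S$, and let $\phi_i(x)$ be the vector of its values at $x\in S$. For $a\in\mathbb R^S$, put
$$M_i(a)=\sum_{x\in S}e^{a_x}\phi_i(x)\phi_i(x)^\top,\qquad G(a)=\sum_{i=1}^2\frac{\log\det M_i(a)}{d_i}-\lambda\sum_{x\in S}q_xa_x.$$
Each $M_i(a)$ is positive definite.

We first show that $G$ is bounded below. Order $S$ as $x_1,\dots,x_n$ by decreasing $a_x$, and let $S_j=\{x_1,\dots,x_j\}$. Let $I_i$ consist of those $x_j$ with $\dim F_i|_{S_j}>\dim F_i|_{S_{j-1}}$. The vectors $\{\phi_i(x):x\in I_i\}$ form a basis. The Cauchy–Binet formula therefore gives
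$$\log\det M_i(a)\ge\sum_{x\in I_i}a_x-C$$
for a constant $C\ge0$ independent of $a$, since there are finitely many bases.

Let $D_j=R(S_j)-\lambda q(S_j)$. The choice of $S$ implies $D_j\ge0$ and $D_0=D_n=0$. Summation by parts gives
$$G(a)+2C\ge\sum_{j=1}^na_{x_j}(D_j-D_{j-1})=\sum_{j=1}^{n-1}(a_{x_j}-a_{x_{j+1}})D_j\ge0.$$

Let $\xi=\min_xq_x$. Since $G$ is bounded below, $G(a)+\xi\sqrt{1+\|a\|_2^2}$ has a minimizer $a$. There, $\|\nabla G(a)\|_2\le\xi$. Define
$$\Pi_i(x,x')=e^{(a_x+a_{x'})/2}\,\phi_i(x)^\top M_i(a)^{-1}\phi_i(x').$$
This is the orthogonal projection of $\mathbb R^S$ onto $\{(e^{a_x/2}f(x))_{x\in S}:f\in F_i\}$. We have $\partial G/\partial a_x=\sum_i\Pi_i(x,x)/d_i-\lambda q_x$, so
$$\Pi_i(x,x)\le3d_iq_x.$$

Set $p_x\propto e^{a_x/2}\sqrt{q_x}$ on $S$ and $K_i(x,x')=\Pi_i(x,x')/\sqrt{q_xq_{x'}}$ on $S\times S$. Set both to zero elsewhere.

For $x\notin S$, both sides of (1) vanish. For $x\in S$, (1) is the statement that $\Pi_i$ fixes the vector $(e^{a_x/2}f(x))_{x\in S}$. The bounds in (2) follow from
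$$\Pi_i(x,x')^2\le\Pi_i(x,x)\Pi_i(x',x'),\qquad\sum_x\Pi_i(x,x')^2=\Pi_i(x',x').$$
If $F_2=\mathbb R^{\mathcal X}$, then $\Pi_2$ is the identity, which gives the last claim. $\blacksquare$

## Appendix C. Proof of Lemma 3

**The state stays in range.** We show by induction that $|z|\le2$ and $\delta\le1$. A passing target is at most $1+B\delta/b\le2$, and a failing target exceeds $-1$. A new center is a passing target whose upper neighbor failed, so it lies in $[-2,2]$. If $\delta=1$, the top target cannot pass and the bottom target cannot fail, so $\delta$ is halved. This completes the induction.

As $\delta$ is a power of two, $b/\delta$ is an integer. Halving $\delta$ requires a completed call of length $b/\delta\le T$, so $\delta\ge1/T$ throughout.

**Cost of a call.** Put $\bar v=v^*-\kappa$, and define the cost of a round as $\bar v-r_t$. We must bound the expected total cost by $b(11\log_2T+7)$. We may assume $\bar v\ge-1$, since otherwise every cost is negative.

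In a phase with state $(z,\delta)$, let $g=(z-\bar v)/\delta$. Consider call $j$, which lasts at most $b/\delta$ rounds.

- If it passes, it costs at most $B-b(g+j)$.
- In any case, even if cut short by the horizon, it costs at most $2B+b(g+j)_-$. Indeed, the shortfall from its target before its last round is at most $B$, and its last round costs at most $2\le B$.

The terms in $B$ sum to at most $129\cdot2B=b$ over a phase.

**The potential.** Let $N\le T$ be the phase containing round $T$, and let $bC_\ell$ be the cost of phase $\ell$. With $\psi(g)=\frac12g_++4g_-$, define
$$\Psi_\ell=11\log_2\delta_\ell+\psi(g_\ell)\quad(\ell\le N),\qquad\Psi_{N+1}=11\log_2\delta_N-3.$$
Set $X_\ell=C_\ell+\Psi_{\ell+1}-\Psi_\ell$.

Call a phase *good* if every call $j$ that fails in it has $g+j>0$. We claim that $X_\ell\le-(1+g_-)$ in a good phase. There are four cases.

1. *$\ell<N$ and call $64$ passes.* The next value of $g$ is $g/2$, so
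$$X_\ell\le1-(g+64)+11-\psi(g)/2\le-52-g_-.$$
2. *$\ell<N$ and a call $j<64$ passes.* Call $j+1$ failed, so $g'=g+j>-1$. The next value of $g$ is $2g'$, and $\psi(2g')-g'=9g'_-\le9$. Thus
$$X_\ell\le1-g'-11+\psi(2g')-\psi(g)\le-1-\psi(g).$$
3. *$\ell<N$ and all calls fail.* Then $g>64$, and $X_\ell\le1+11-g/4\le-4$.
4. *$\ell=N$.* The last call $j$ either has $j=64$ or follows a failure, so $(g+j)_-\le1+g_-$. Thus $X_\ell\le2+g_--3-\psi(g)\le-1-g_-$.

In a phase that is not good, $g\le64$. Every call has $(g+j)_-\le64+g_-$, and the next value of $g$, if there is one, has absolute value at most $2(128+g_-)$. Hence
$$X_\ell\le1+129(64+g_-)+11+8(128+g_-)\le10^4(1+g_-).$$

By Lemma 2, a phase is good with conditional probability at least $1-129\cdot10^{-7}$. So $X_\ell$ has nonpositive expectation given the history at the start of phase $\ell$. That history determines whether $\ell\le N$, and therefore $\mathbb E\sum_{\ell\le N}X_\ell\le0$. Telescoping gives
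$$\mathbb E\sum_{\ell\le N}C_\ell\le\Psi_1-\mathbb E\Psi_{N+1}\le4+3+11\log_2T.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 6

Let $c_0=10^{-3}$ and
$$V=\min\big\{T,\ \max\{k\sigma^2T,k^2\},\ \max\{\sigma^2T,m\}\big\},\qquad a=\frac{c_0V}T,\qquad\epsilon=\frac{c_0\sqrt{kV}}T.$$
Since $k\le V\le T$, we have $\epsilon\le a\le c_0$. Also $T\epsilon^2/a=c_0k$. It suffices to prove a lower bound of $\epsilon T/8$.

**The games.** Let $n=d-1$. By Hoeffding's inequality, two uniform vectors in $\{\pm1\}^n$ have normalized inner product larger than $k^{-1/2}$ in absolute value with probability at most $2/m^2$. A union bound gives $m$ vectors with no such pair. Append a coordinate equal to $1$ to each of them to obtain $\mathcal X$.

We take $\mathcal Y$ to be a standard basis, so that each column of the game can be any affine function of the first $n$ coordinates. For $x^*\in\mathcal X$, the adversary draws a column as follows, with $i,j$ independent and uniform in $\{1,\dots,n\}$:
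$$u(x,y^t)=\begin{cases}(x_i^*x_i-x_j^*x_j)/2&\text{with probability }a,\\(x_i^*x_i-1)/2&\text{with probability }\epsilon,\\0&\text{otherwise.}\end{cases}$$
The game consists of these columns. All of them vanish at $x^*$ and one is identically zero, so $v^*=0$.

For an action $x$, write $\gamma=\frac1n\sum_{i\le n}x_i^*x_i$. Its mean reward is $-\epsilon(1-\gamma)/2$. For $x\ne x^*$ we have $\gamma^2\le1/k\le1/4$, so this mean is at most $-\epsilon/4$.

**The noise.** Call $x$ *masked* if $a\gamma^2\le\sigma^2$. When a masked action meets the zero column of the third case, the reward is $+1$ or $-1$ with probability $a\gamma^2/(4(1-a-\epsilon))$ each, and $0$ otherwise. This noise has mean zero and variance at most $a\gamma^2\le\sigma^2$. All other payoffs are exact.

The reward law of $x$ is then
$$Q_x(1)=\frac a4-\xi_x,\qquad Q_x(-1)=\frac a4-\xi_x+\frac{\epsilon(1-\gamma)}2,\qquad\xi_x=\frac{a\gamma^2}4\mathbf 1[x\text{ unmasked}].$$
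Define a reference law on $\{-1,0,1\}$ by $Q(1)=a/4$ and $Q(-1)=a/4+\epsilon/2$. If $x\ne x^*$ or $x$ is masked, all masses of $Q_x$ are at least $3a/16$. Lemma 9 with $\zeta=\xi_x+\epsilon|\gamma|/2$ then gives
$$\mathrm{KL}(Q\|Q_x)\le4a\gamma^4\,\mathbf 1[x\text{ unmasked}]+16\epsilon^2\gamma^2/a.\tag{9}$$

**Change of measure.** Let $P$ be the law of the history when every action has reward law $Q$. Choose $x^*$ with $\mathbb E_PN_{x^*}\le T/m$. Let $P'$ be obtained by changing only the law of $x^*$ to $Q_{x^*}$, and let $P^*$ be the law in the game for $x^*$.

We first compare $P$ with $P'$.

- If $x^*$ is masked, (9) gives $\mathrm{KL}(P\|P')\le16c_0k/m\le16c_0$.
- If $x^*$ is unmasked, then $V\ge aT>\sigma^2T$, which forces $V\le m$. Here $Q_{x^*}$ is the point mass at $0$. Couple the two histories until the first nonzero reward of $x^*$ under $P$. This gives $\mathrm{TV}(P,P')\le aT/m\le c_0$.

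In both cases, $\mathrm{TV}(P,P')\le0.1$.

We next compare $P'$ with $P^*$. If some $x\ne x^*$ is unmasked, then $V\ge aT>k\sigma^2T$. This forces $V\le k^2$, and hence $Ta\gamma^4\le c_0$. In all cases, (9) therefore gives $\mathrm{KL}(P'\|P^*)\le4c_0+16c_0$, so $\mathrm{TV}(P',P^*)\le0.1$.

It follows that $\mathbb E_{P^*}N_{x^*}\le T/m+T/5\le T/2$. Hence $\mathrm{PSMR}_T\ge\epsilon T/8=c_0\sqrt{kV}/8$. $\blacksquare$

## Appendix E. Proof of Theorem 7

We use a change of measure in the style of Lai and Robbins (1985). Set $\beta=1/(12n)$ and $\epsilon=\beta/\sqrt n$.

Take three disjoint blocks of $n$ coordinates, and two further coordinates denoted $\circ$ and $\bullet$. The actions are a *safe* action $e_\bullet$ and the $n^3$ *triples* $e_\circ+e_i+e_j+e_l$, with one index from each block. Again $\mathcal Y$ is a standard basis. Every column below has the additional component $-\frac\epsilon2e_\bullet$, so the safe action always earns $-\epsilon/2$.

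**The base game.** The adversary plays each column $\pm e_l$, for $l$ in the three blocks, with probability $\beta$. He plays $-e_\circ$ with probability $\epsilon$, and $0$ otherwise. Here $v^*=-\epsilon/2$. Every triple has the reward law $Q$ with $Q(1)=3\beta$ and $Q(-1)=3\beta+\epsilon$.

Let $P$ be the law of the history, and let $N$ count the plays of triples. The PSMR in this game equals $\frac\epsilon2\mathbb E_PN$.

**The alternative games.** Fix a triple $x^*$ with first index $i^*$. Make two changes to the base game, giving the column $0$ all remaining probability.

- Replace the six columns $\pm e_l$, where $l$ is an index of $x^*$, by the six differences $e_l-e_{l'}$ of distinct indices of $x^*$. Play each with probability $\beta/2$.
- Replace $-e_\circ$ by $e_{i^*}-e_\circ$.

Now $x^*$ always earns $0$, so $v^*=0$. A triple $x$ sharing $o$ indices with $x^*$ has
$$Q_x(1)=(3-o)(1+o/2)\beta,\qquad Q_x(-1)=Q_x(1)+\epsilon\,\mathbf 1[x_{i^*}=0].$$
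For $o=0,1,2$, the value $Q_x(1)$ is $3\beta,3\beta,2\beta$ respectively. Lemma 9 with $\alpha=2\beta$ gives, for $x\ne x^*$,
$$\mathrm{KL}(Q\|Q_x)\le6\beta\,\mathbf 1[o=2]+\frac{6\beta}n\,\mathbf 1[x_{i^*}=1].$$
For fixed $x$ and uniform $x^*$, the right side has mean at most $24\beta/n^2$.

**Change of measure.** Put $M=n^2\log T/(400\beta)$. If $\mathbb E_PN>M$, the base game has PSMR at least $n^{3/2}\log T/800$. So assume $\mathbb E_PN\le M$.

Let $P^*$ be the law of the history in the game for $x^*$. Let $P'$ be the same law except that $x^*$ keeps the reward law $Q$. Averaged over $x^*$, the divergence $\mathrm{KL}(P\|P')$ is at most $0.06\log T$, and $\mathbb E_PN_{x^*}$ is at most $M/n^3$. By Markov's inequality, some $x^*$ satisfies both
$$\mathrm{KL}(P\|P')\le0.18\log T\qquad\text{and}\qquad\mathbb E_PN_{x^*}\le3M/n^3.$$

Let $E$ be the event that $N\le T/2$ and every reward observed from $x^*$ is $0$. Since $n^8\le T\le e^n$,
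$$P(E^c)\le\frac{2M}T+7\beta\cdot\frac{3M}{n^3}=\frac{0.06\,n^3\log T}T+\frac{21\log T}{400\,n}\le\frac12.$$
By (8), $P'(E)\ge1/(4\sqrt T)$. Every history in $E$ is at least as likely under $P^*$ as under $P'$, because $x^*$ always returns $0$ under $P^*$. Hence $P^*(E)\ge1/(4\sqrt T)$.

In the game for $x^*$, no action has mean above $v^*=0$, and each safe play loses $\epsilon/2$. Therefore
$$\mathrm{PSMR}_T\ge\frac\epsilon2\cdot\frac T2\cdot\frac1{4\sqrt T}=\frac{\sqrt T}{192\,n^{3/2}}\ge\frac{n^{3/2}\log T}{1536},$$
where we used $T^{3/8}\ge n^3$ and $T^{1/8}\ge\frac18\log T$.

**Normalization.** Every action has norm at most $2$. In each game matrix, the row $\bullet$ has norm at most $1$. Apart from that row, the columns $\pm e_l$ together have spectral norm at most $\sqrt2$, and there are at most seven other nonzero columns, each of norm at most $\sqrt2$. Thus $\|A\|_2=O(1)$. Dividing the actions and matrices by absolute constants gives the stated normalization and changes the regret by a constant factor. $\blacksquare$
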